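# Nearly Instance-Optimal Regret for Repeated Play with Concave Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal and Hazan showed that a player who mixes $n$ strategies can efficiently attain regret $O(n\frac{G^2}{H}\log T)$ when the payoff functions have slope at most $G$ and curvature at least $H$. We give a deterministic polynomial-time algorithm, Residual Prediction, with regret $O(D\frac{G^2}{H}\log(nT))$. Here $D\le n$ measures how well the payoff histories of the strategies can be approximated in low dimension. The algorithm is told nothing about this structure.

The parameter $D$ is the right one on every individual sequence of payoff vectors. Once $D\ge2$ and $H\le G/2$, even a player who sees that sequence in advance can be forced to incur regret $\Omega(D\frac{G^2}{H})$. On simple sequences where the dimension, log-determinant and multiplicative-weights bounds are all $\Omega(\sqrt T)$, our regret is $O(\log T)$. We apply the algorithm to portfolio management in markets with hidden factors.

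## 1 Introduction

An online player repeatedly mixes $n\ge2$ pure strategies. In round $t$ the player commits to a point $p_t$ of the simplex $\mathcal S^n$. A payoff vector $x_t\in[0,1]^n$ and a concave function $f_t$ are then revealed, and the player earns $f_t(p_tx_t)$, where $px$ is the inner product. The *regret* after $T$ rounds is

$$R=\max_{u\in\mathcal S^n}\sum_{t=1}^T f_t(ux_t)-\sum_{t=1}^T f_t(p_tx_t).$$

The case $f_t=\log$ is Cover's universal portfolio problem [Cov91].

Suppose that $|f_t'|\le G$ and $f_t''\le-H<0$, and put $\kappa=G^2/H$. The main theorem of Agarwal and Hazan [AH05] states that, for payoffs with values in $[0,\omega]$, their algorithm Smooth Prediction has regret at most $4n\kappa\log(\omega nT)$.

The factor $n$ is unavoidable for the worst long sequences, but it makes the bound useless when there are many strategies. Efficient algorithms offer two main alternatives. Second-order methods [HAK07, LACL16, CLV17], run with a parameter $\lambda>0$, have regret of order

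$$\kappa\Big(\lambda+\log\det\Big(I+\frac{H^2}{\lambda G^2}\sum_t x_tx_t^\top\Big)\Big).\tag{1}$$

Multiplicative weights [HSSW98] has regret $O(G\sqrt{T\log n})$. It has refinements that do better when the strategies perform alike [CMS07].

Both alternatives can miss very simple structure. Treat $G$ and $H$ as constants, let $n=T$, and take

$$x_t(i)=\tfrac12\Big(\frac in\,\phi_t+\mathbf 1[i=t]\Big),\qquad \phi_t\in[\tfrac12,1].\tag{2}$$

Every strategy follows a common factor and receives one private shock. The factor keeps the strategies far apart. The shocks give the payoff matrix at least $T-1$ singular values of size $\frac12$ or more, so (1) is $\Omega(\sqrt T)$ for every $\lambda$. We will obtain regret $O(\log T)$ on this sequence, as a special case of a bound that is nearly optimal on all sequences.

### 1.1 Our Results

Call $(x_1(i),\dots,x_T(i))\in\mathbb R^T$ the *column* of strategy $i$. Let $d_k(x)$ be the smallest $d$ such that some affine subspace of dimension at most $k$ passes within Euclidean distance $d$ of every column. This is the affine Kolmogorov width of the columns. Define

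$$D=\min_{k\ge0}\Big(k+1+\frac HG\,d_k(x)\Big).$$

Since $d_{n-1}(x)=0$, we have $1\le D\le n$. Our main result is

$$R(\text{Residual Prediction})\le 90\,D\,\kappa\log(nT).$$

The algorithm takes $G$ and $H$ as input, but not $D$ or $T$. Round $t$ takes time polynomial in $n$ and $\log t$. Some special cases follow.

- The choice $k=n-1$ recovers the theorem of [AH05] up to the constant, with no dependence on $\omega$.
- If the payoff matrix has rank $k$ up to errors of size $\epsilon$ in each entry, the regret is $O((\kappa(k+1)+G\epsilon\sqrt T)\log(nT))$.
- In example (2) we have $d_1(x)\le\frac12$, so the regret is $O(\log T)$.
- If the columns are binary and have VC dimension $v$, the regret is $O(T^{v/(2v+1)}\log(nT))$ for fixed $G,H,v$ (Appendix C).

Our second result is a lower bound for each fixed sequence. Let $V(x)$ be the best expected regret that a player can guarantee when $x_1,\dots,x_T$ are announced in advance and only the functions $f_t$ are unknown. For $H\le G/2$ and $D\ge2$ we prove $V(x)\ge\kappa D/256$. Thus, when $H\le G/2$, a single efficient algorithm has regret

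$$O\big((V(x)+\kappa)\log(nT)\big)\quad\text{on every sequence }x.$$

We know of no earlier polynomial-time algorithm with such a guarantee, even with a higher power of the logarithm. Some loss is necessary: no online algorithm can replace $\log(nT)$ by $o((\log n)^{2/3}/\log\log n)$ (Appendix C).

### 1.2 Connection to "Follow The Leader"

Smooth Prediction follows the leader after adding a logarithmic barrier. The barrier costs a logarithmic amount for every strategy, however redundant that strategy is.

Residual Prediction also solves one convex program per round, but it learns its regularizer. It maintains two distributions, the play $p$ and an auxiliary distribution $q$, tied together by the penalty $\sum_i(p_i-q_i)^2/w_i$. The play takes second-order steps. The auxiliary distribution takes multiplicative steps, and pays only for the *residuals* left after a ridge regression of each column on all the columns, with prior variances $w_i$.

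The main new step is the choice of the $w_i$. Each one grows multiplicatively with the squared residual of its own column. We show that the total weight is bounded by a log-determinant, and that this log-determinant is in turn bounded by the total weight and $D$. Together the two inequalities control the residuals of all columns at once.

Increasing $w_i$ weakens the regularizer, which could make a leader jump. We therefore use mirror descent steps, for which a weakening regularizer is harmless.

### 1.3 Other related work

Gerchinovitz and Yu [GY14] determined the worst-case regret for the square loss on $\ell_1$ balls up to logarithmic factors. Bounds that exploit finer structure come from sparse mixtures [Ger13], offset complexities [RS14] and chaining [GG15]. Those methods are not known to run in polynomial time for general columns. Mourtada [Mou23] characterized the regret of Gaussian sequence prediction over a known set. Hazan et al. [HKLM16] studied linear payoffs of unknown low rank, and treated approximate rank for stochastic payoffs.

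For portfolios, regret $O(n\log(nT))$ is now attainable efficiently with no lower bound on the price relatives [JOG22], even at a cost per round independent of $T$ [JSS26]. These bounds are linear in $n$.

Several of our tools are borrowed. The quadratic surrogate and the determinant potential come from [AH05, HAK07]. The squared correction in the multiplicative step follows [CMS07, SL14]. Regularizers for a known low-rank structure plus noise appear in [BGS18]. Related offline ideas are the sparse-plus-dense estimator of [CHL17] and the rescaling of covariates in [KKMR24]. Comparisons of volumes with Kolmogorov widths are used in the analysis of greedy reduced bases [DPW13, LS24]. Our lower bound combines such a comparison with the classical maximum-volume choice of a basis and a standard mutual-information argument.

## 2 Notation and Theorem Statements

Logarithms are natural, $\|h\|_M^2=h^\top Mh$, and $\mathrm{KL}$ is relative entropy. Let $I_t=[\min_ix_t(i),\max_ix_t(i)]$, and let $\mu_t$ be the midpoint of this interval. We assume that $f_t$ is twice differentiable and that, on $I_t$,

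1. $|f_t'|\le G$;
2. $f_t''\le-H<0$.

These assumptions imply that $I_t$ has length at most $2G/H$. Hence

$$a_t=\frac HG(x_t-\mu_t\mathbf 1)\in[-1,1]^n,\qquad \gamma_t=\frac{f_t'(p_tx_t)}G\in[-1,1].\tag{3}$$

Define

$$g_t(u)=\gamma_t\,a_t(u-p_t)-\tfrac12\big(a_t(u-p_t)\big)^2 .$$

By Taylor's theorem, every $u\in\mathcal S^n$ satisfies

$$f_t(ux_t)-f_t(p_tx_t)\le\kappa\,g_t(u).\tag{4}$$

Note that $g_t(u)\le\frac12$. For any sequence $a=(a_1,\dots,a_T)$, put $D(a)=\min_k(k+1+d_k(a))$. Translating all columns by one vector does not change their widths, so $D(a)=D$ for the sequence (3).

### 2.1 Residual Prediction

The algorithm runs in epochs, each with a scale $m$. Its state consists of $p,q\in\mathcal S^n$, a positive semidefinite matrix $A$, and a positive diagonal matrix $W=\mathrm{diag}(w)$. Given $A$, $W$ and $m$, define the Bregman divergence

$$B\big((p',q'),(p,q)\big)=\tfrac12\|p'-p\|_A^2+\tfrac12\|(p'-p)-(q'-q)\|_{W^{-1}}^2+2m\,\mathrm{KL}(q'\|q).$$

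Also write $\Phi=\Phi(A,W)=\log\det(I+AW)$.

> **Residual Prediction**
>
> Start with $m=1$. Begin every epoch with $p=q=\frac1n\mathbf 1$, $A=0$, and $w_i=1/(nm^2)$ for all $i$. In round $t$:
>
> 1. Play $p_t=p$. Compute $a=a_t$ and $\gamma=\gamma_t$, and add $aa^\top$ to $A$.
> 2. Compute the residual $\rho=(I+AW)^{-1}a$. While some $|\rho_i|>m$, double that $w_i$ and recompute $\rho$.
> 3. Let $b_i=\rho_i^2/(2m)$. Replace $(p,q)$ by a minimizer over $\mathcal S^n\times\mathcal S^n$ of
> $$F(p',q')=-\gamma\,a(p'-p)+bq'+B\big((p',q'),(p,q)\big).$$
> 4. Multiply every $w_i$ by $1+\rho_i^2/m^2$.
> 5. If $\Phi>m\log(2t)$, double $m$ and begin a new epoch.

Step 3 need not be exact. Any $z^+=(p^+,q^+)\in\mathcal S^n\times\mathcal S^n$ is acceptable if $q^+$ has positive entries and

$$\nabla F(z^+)(z-z^+)\ge-1/t^2\quad\text{for all }z\in\mathcal S^n\times\mathcal S^n.\tag{5}$$

**Theorem 1 (main).** *For every $T$, and all payoff vectors and functions satisfying assumptions 1 and 2,*

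$$R(\text{Residual Prediction})\le 90\,D\,\frac{G^2}H\log(nT)=90\log(nT)\,\min_{k\ge0}\Big((k+1)\frac{G^2}H+G\,d_k(x)\Big).$$

**Theorem 2.** *Let $H\le G/2$, and fix any $x_1,\dots,x_T\in[0,1]^n$ with $D\ge2$. For every player, possibly randomized and knowing this sequence, there are functions $f_t$ satisfying assumptions 1 and 2 on which the expected regret is at least $\kappa D/256$.*

The condition $H\le G/2$ is mild, since $H\le2G$ is automatic when the assumptions hold on all of $[0,1]$. Theorem 2 gives $\kappa D\le256V(x)+2\kappa$ for every sequence, and hence the following.

**Corollary 3.** *If $H\le G/2$, then on every sequence $x$ the regret of Residual Prediction is $O((V(x)+\kappa)\log(nT))$, with an absolute constant.*

For portfolios we use the same algorithm with a different choice of $a_t$ and $\gamma_t$, given in Section 5.

**Theorem 4.** *For $f_t=\log$ and price relatives $x_t\in[r,1]^n$ with $r>0$,*

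$$R(\text{Residual Prediction})\le\frac{90}r\,\log(nT)\,\min_{k\ge0}\big(k+1+d_k(x)\big).$$

### 2.2 Running Time

The state occupies $O(n^2)$ real numbers. We count operations on reals, including $\exp$ and $\log$, and write "poly" for a polynomial in $n$ and $t$.

Section 3 shows that $m<6n$, and that $w_i$ is doubled only while $m^2w_i<1$. So step 2 performs at most $n\lceil\log_2n\rceil$ doublings in an epoch. By Lemma 7 and step 5, the entries of $W$ are at most poly, as are those of $W^{-1}$ and $A$.

For step 3, write $F=Q+2m\,\mathrm{KL}(q'\|q)$, where $Q$ is a convex quadratic with coefficients at most poly. The function $F$ is strongly convex with modulus $1/\text{poly}$. Assume inductively that every $\log(1/q_i)$ is at most poly. The ellipsoid method [GLS88] then finds a feasible $\tilde z=(\tilde p,\tilde q)$ within distance $\eta$ of the minimizer $z^*$, in time polynomial in $n$ and $\log(t/\eta)$. Set

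$$p^+=\tilde p,\qquad q_i^+\propto q_i\exp\big(-\partial_{q'_i}Q(\tilde z)/(2m)\big).$$

The map $\tilde z\mapsto z^+$ fixes $z^*$ and has Lipschitz constant at most poly. So $z^+$ is within $\eta\cdot\text{poly}$ of $z^*$.

At $z^+$, the $p'$-gradient of $F$ equals that of $Q$. The $q'$-gradient equals $\nabla_{q'}Q(z^+)-\nabla_{q'}Q(\tilde z)$ plus a multiple of $\mathbf 1$. The optimality condition at $z^*$ therefore gives (5) for a suitable $\eta=1/\text{poly}$.

Finally, $\log(1/q_i)$ grows by at most $\|\nabla Q(\tilde z)\|_\infty/m$ in a round, which maintains the inductive assumption. Round $t$ thus takes time polynomial in $n$ and $\log t$.

## 3 Proof of Main Theorem

By (4), Theorem 1 follows from the next lemma.

**Lemma 5.** *Run the algorithm with any $a_t\in[-1,1]^n$ and $\gamma_t\in[-1,1]$, possibly chosen adaptively. Then for every $u\in\mathcal S^n$,*

$$\sum_{t=1}^Tg_t(u)\le90\,D(a)\log(nT).$$

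We first bound the regret within an epoch in terms of the residuals and the *leverages*

$$\ell_t=a_t^\top(A+W^{-1})^{-1}a_t,$$

where $A$ and $W$ have their values in step 3 of round $t$. We then show that the weights keep both quantities small. Below, $b_t$ is the vector $b$ of round $t$.

**Lemma 6.** *Let $J$ be an initial segment of an epoch with scale $m$. For every $u\in\mathcal S^n$,*

$$\sum_{t\in J}g_t(u)\le2m\log n+\sum_{t\in J}\Big(\frac{\ell_t}2+b_tu+\frac1{t^2}\Big).$$

**Proof.** Consider step 3 of round $t$. We claim that $F\ge-\ell_t/2$ on $\mathcal S^n\times\mathcal S^n$.

Put $M=A+W^{-1}$, $h=p'-p$, $h'=q'-q$, and $\xi=h-M^{-1}W^{-1}h'$. As a function of $h$, the nonnegative quadratic $\|h\|_A^2+\|h-h'\|_{W^{-1}}^2$ equals its minimum value plus $\|\xi\|_M^2$. Since $\rho=W^{-1}M^{-1}a$, we also have $ah=a\xi+\rho h'$. Therefore

$$F(p',q')\ge\Big[-\gamma\,a\xi+\tfrac12\|\xi\|_M^2\Big]+\Big[-\gamma\,\rho(q'-q)+bq'+2m\,\mathrm{KL}(q'\|q)\Big].$$

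The first bracket is at least $-\gamma^2\ell_t/2\ge-\ell_t/2$.

For the second bracket, let $y=\gamma\rho/(2m)$. Step 2 ensures $|y_i|\le\frac12$, and $b_i/(2m)\ge y_i^2$. Using $e^{s-s^2}\le1+s$ for $|s|\le\frac12$, the minimum of the second bracket over $q'$ is

$$2m\Big(qy-\log\sum_iq_ie^{\,y_i-b_i/(2m)}\Big)\ge2m\big(qy-\log(1+qy)\big)\ge0 .$$

This proves the claim.

The Bregman divergence of $F$ is $B$. Hence (5) and the claim give

$$F(u,u)\ge-\frac{\ell_t}2-\frac1{t^2}+B\big((u,u),z^+\big).\tag{6}$$

Now track the potential

$$\Psi=B\big((u,u),(p,q)\big)=\tfrac12\|u-p\|_A^2+\tfrac12\|p-q\|_{W^{-1}}^2+2m\,\mathrm{KL}(u\|q).$$

Step 1 increases $\Psi$ by $\frac12(a_t(u-p_t))^2$. Steps 2 and 4 increase $W$, so they cannot increase $\Psi$. By (6), step 3 increases $\Psi$ by at most

$$-\gamma_ta_t(u-p_t)+b_tu+\ell_t/2+1/t^2 .$$

In total, round $t$ increases $\Psi$ by at most $-g_t(u)+b_tu+\ell_t/2+1/t^2$. The potential is nonnegative and starts the epoch at no more than $2m\log n$. Summing over $J$ proves the lemma. $\square$

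The next lemma, proved in Section 3.1, charges both the leverages and the residuals to $\Phi$.

**Lemma 7.** *Let $J$ be an initial segment of an epoch with scale $m$. Let $W$ and $\Phi$ have their values after step 4 of the last round of $J$. Then*

$$\sum_{t\in J}\ell_t\le\Phi,\qquad m^2\operatorname{tr}W\le1+3\Phi,\qquad \max_i\sum_{t\in J}b_t(i)\le m\log\big(n(1+3\Phi)\big).$$

The widths enter only through the following estimate, proved in Appendix B.

**Lemma 8.** *After step 4 of any round $t\le T$, we have $\Phi\le D(a)\log t+D(a)^2\operatorname{tr}W$.*

**Proof of Lemma 5.** Write $D=D(a)$. The case $T=1$ follows from $g_1\le\frac12$, so assume $T\ge2$. Then $nT\ge4$.

In an epoch with $m\ge3D$, Lemmas 7 and 8 give

$$\Phi\le\frac m3\log t+\frac{1+3\Phi}9,\qquad\text{and so}\qquad\Phi\le\frac m2\log t+\frac16<m\log(2t).$$

Such an epoch is never ended by step 5. Consequently every scale satisfies $m<6D\le6n$, and the scales of all epochs sum to less than $12D$.

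Fix an epoch and set aside the last round played in it, which contributes at most $\frac12$. After the remaining rounds $J$ we have $\Phi\le m\log(2T)$. Hence

$$n(1+3\Phi)\le n\big(1+18n\log(2T)\big)\le16n^2T\le(nT)^4 .$$

By Lemmas 6 and 7, and apart from the terms $1/t^2$, the epoch contributes at most

$$\tfrac12+2m\log n+\tfrac m2\log(2T)+4m\log(nT)\le7m\log(nT).$$

Summing over epochs gives $\sum_tg_t(u)\le84D\log(nT)+2\le90D\log(nT)$. $\square$

### 3.1 Proof of Lemma 7

We use the following matrix facts, proved in Appendix A.

**Lemma 9.** *The function $\Phi(A,W)$ is nondecreasing in each argument in the semidefinite order. Moreover, let $A=A'+aa^\top$ with $A'\succeq0$, and put $\rho=(I+AW)^{-1}a$ and $\ell=a^\top(A+W^{-1})^{-1}a$. Then:*

1. $\sum_iw_i\rho_i^2\le\ell\le1$;
2. $\ell\le\Phi(A,W)-\Phi(A',W)$;
3. *doubling $w_i$ increases $\Phi(A,W)$ by at least $\log(1+w_i\rho_i^2)$.*

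**Proof of Lemma 7.** Let $\Delta_t$ be the increase of $\Phi$ over steps 1–4 of round $t$. No step among these decreases $\Phi$. Since $\Phi$ starts the epoch at zero, $\sum_{t\in J}\Delta_t=\Phi$.

Part 2 of Lemma 9 and monotonicity give $\ell_t\le\Delta_t$. This proves the first inequality.

For the second, let $S=m^2\operatorname{tr}W$, which starts the epoch at $1$. When step 2 doubles $w_i$, part 1 gives

$$m^2w_i<w_i\rho_i^2\le1 .$$

In particular, step 2 terminates. The doubling increases $S$ by $m^2w_i$. By part 3 and the bound $\log(1+s)\ge s/2$ on $[0,1]$, it increases $\Phi$ by at least $m^2w_i/2$. So step 2 increases $S$ by at most $2\Delta_t$ in all.

Step 4 increases $S$ by $\sum_iw_i\rho_i^2\le\ell_t\le\Delta_t$. Summing over $J$ gives $S\le1+3\Phi$.

For the third inequality, recall that $\rho_i^2\le m^2$ in step 4. That step therefore increases $\log w_i$ by at least $\rho_i^2/(2m^2)=b_t(i)/m$. The weight $w_i$ starts at $1/(nm^2)$ and never decreases, so

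$$\sum_{t\in J}b_t(i)\le m\log(nm^2w_i)\le m\log(nS)\le m\log\big(n(1+3\Phi)\big).\qquad\square$$

## 4 Proof of the Lower Bound

We find $\Omega(D)$ pairs of strategies whose differences are far from linearly dependent, and hide one random bit in each pair. The payoffs reveal a constant amount of information about each bit, and the player pays for this information in regret.

**Proof of Theorem 2.** Let $c_1,\dots,c_n\in\mathbb R^T$ be the columns of the sequence $a$ in (3). Since $H\le G/2$, their entries lie in $[-\frac14,\frac14]$. Put $s=\lfloor(D+2)/4\rfloor\ge1$. Then

$$D/6\le s\le D/2,\qquad d_{2s-2}(a)\ge D-(2s-1)\ge D/2 .$$

*Choosing the pairs.* As this width is positive, some $2s$ columns are affinely independent. Choose $2s$ columns spanning a simplex of maximum $(2s-1)$-dimensional volume, and call them $c_1,\dots,c_{2s}$.

By maximality, each chosen column is at least as far from the affine hull of the other $2s-1$ as any column is. That distance is therefore at least $d_{2s-2}(a)\ge D/2$.

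It follows that $z_j=c_{2j-1}-c_{2j}$ is at distance at least $D/2$ from the span of the other $z_l$. So there are vectors $\beta_1,\dots,\beta_s$ with

$$\beta_jz_l=\mathbf 1[j=l],\qquad\|\beta_j\|_2\le2/D .$$

*The payoffs.* Draw $\sigma\in\{\pm1\}^s$ uniformly. Let $u$ put mass $(1+\sigma_j)/(2s)$ on strategy $2j-1$ and mass $(1-\sigma_j)/(2s)$ on strategy $2j$. Given $\sigma$, draw independent signs $y_t$ with means $2a_tu$. Set

$$f_t(z)=\frac\kappa2\,(y_t\zeta-\zeta^2),\qquad\text{where }\zeta=\frac HG(z-\mu_t).$$

Then $f_t''=-H$ and $|f_t'|\le3G/4$ on $I_t$.

*Regret is at least information.* It suffices to consider a deterministic player. Conditioning on $\sigma$ and the past shows that

$$\mathbb E R\ge\frac\kappa2\sum_t\mathbb E\,(a_tu-a_tp_t)^2 .$$

The relative entropy between signs with means $\theta$ and $\theta'$ is at most their $\chi^2$ divergence, which is $(\theta-\theta')^2/(1-\theta'^2)$. For $\theta=2a_tu$ and $\theta'=2a_tp_t$, this is at most $\frac{16}3(a_tu-a_tp_t)^2$.

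Let $P_\sigma$ be the law of $y$ given $\sigma$. Let $\hat P$ be the law under which $y_t$ has conditional mean $2a_tp_t$ given the past. The chain rule gives

$$\mathbb E R\ge\frac{3\kappa}{32}\,\mathbb E_\sigma\mathrm{KL}(P_\sigma\|\hat P)\ge\frac{3\kappa}{32}\,I(\sigma;y),\tag{7}$$

where $I(\sigma;y)$ is the mutual information.

*The information is large.* Let $\bar c$ be the average of $c_1,\dots,c_{2s}$. Then $\mathbb E[y\mid\sigma]=2\bar c+\frac1s\sum_j\sigma_jz_j$. Given $\sigma$, the statistic $Z_j=s\,\beta_j(y-2\bar c)$ therefore has mean $\sigma_j$ and variance at most $4s^2/D^2\le1$.

Thus $\mathbb E[\sigma_jZ_j]=1$ and $\mathbb EZ_j^2\le2$. By Cauchy–Schwarz, $\mathbb E\big[\mathbb E[\sigma_j\mid y]^2\big]\ge\frac12$. Pinsker's inequality then gives $I(\sigma_j;y)\ge\frac14$. Since the bits are independent,

$$I(\sigma;y)\ge\sum_jI(\sigma_j;y)\ge\frac s4\ge\frac D{24}.$$

Substituting in (7) gives $\mathbb ER\ge\kappa D/256$. $\square$

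## 5 Application to Universal Portfolio Management

With price relatives in $[r,1]$, one could apply Theorem 1 with $G=1/r$ and $H=1$. A surrogate adapted to the logarithm saves a factor $1/r$ in the dimension term.

**Proof of Theorem 4.** For $z,z'\in(0,1]$,

$$\frac{z'-z}z-\log\frac{z'}z=\int_z^{z'}\frac{s-z}{zs}\,ds\ge\frac{(z'-z)^2}{2z}.$$

Run the algorithm with

$$\gamma_t=\sqrt{r/(p_tx_t)}\in(0,1],\qquad a_t=\gamma_tx_t.$$

Taking $z=p_tx_t$ and $z'=ux_t$ above gives $\log(ux_t)-\log(p_tx_t)\le g_t(u)/r$.

The columns of $a$ are the images of the columns of $x$ under the linear contraction $\mathrm{diag}(\gamma_1,\dots,\gamma_T)$. Hence $d_k(a)\le d_k(x)$ for all $k$, and Lemma 5 completes the proof. $\square$

For example, suppose that the price relatives are linear in $k$ unobserved factors, up to errors whose squares sum to at most $E$ for each asset. Then the regret is $O(r^{-1}(k+1+\sqrt E)\log(nT))$. The factors, loadings and errors may all be adversarial and unknown. The number of assets enters only through the logarithm.

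## 6 Conclusions

The number of strategies in the theorem of Agarwal and Hazan can be replaced, in polynomial time, by a parameter that is optimal on each sequence of payoff vectors up to one logarithmic factor.

Three questions remain. The best possible factor in Corollary 3 is not determined, since Appendix C leaves a gap in the power of the logarithm. Our portfolio bound depends on $1/r$, whereas the worst-case bounds of [Cov91, JOG22, JSS26] do not. Finally, we have not tried to reduce the degree of the running time.

## A Proof of Lemma 9

Write $A=X^\top X$, where the last row of $X$ is $a^\top$. Let $c_i$ be the columns of $X$, and put

$$N=I+XWX^\top=I+\sum_iw_ic_ic_i^\top .$$

Then $\Phi=\log\det N=\log\det(I+W^{1/2}AW^{1/2})$. The first expression is monotone in $W$, and the second is monotone in $A$.

Let $M=A+W^{-1}$. Since $\rho=W^{-1}M^{-1}a$ and $W^{-1}\preceq M$,

$$\sum_iw_i\rho_i^2=a^\top M^{-1}W^{-1}M^{-1}a\le\ell .$$

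Also $0<\det(M-aa^\top)=(1-\ell)\det M$. Hence $\ell<1$ and

$$\Phi(A,W)-\Phi(A',W)=-\log(1-\ell)\ge\ell .$$

This proves parts 1 and 2.

Doubling $w_i$ adds $w_ic_ic_i^\top$ to $N$, so it increases $\Phi$ by $\log(1+w_ic_i^\top N^{-1}c_i)$. Let $e$ be the last standard basis vector, so that $a=X^\top e$. The identity $(I+AW)X^\top=X^\top N$ gives $\rho_i=c_i^\top N^{-1}e$. By Cauchy–Schwarz and $N\succeq I$,

$$\rho_i^2\le(c_i^\top N^{-1}c_i)(e^\top N^{-1}e)\le c_i^\top N^{-1}c_i .$$

This proves part 3. $\square$

## B Proof of Lemma 8

Choose $k$ with $D(a)=k+1+\delta$, where $\delta=d_k(a)$. Let $c_i$ be the columns of $a$, restricted to the rounds played so far in the current epoch. Restriction does not increase distances. So every $c_i$ lies within $\delta$ of a linear subspace $U$ of dimension at most $k+1$. Also $\|c_i\|_2^2\le t$.

Put $C=\sum_iw_ic_ic_i^\top$. Let $C_1$ and $C_2$ be its diagonal blocks on $U$ and $U^\perp$. Then

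$$\operatorname{tr}C_1\le t\operatorname{tr}W,\qquad\operatorname{tr}C_2\le\delta^2\operatorname{tr}W .$$

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). Thus

$$\Phi=\log\det(I+C)\le\log\det(I+C_1)+\log\det(I+C_2).$$

Apply $\log(1+s)\le\log t+s/t$ to the eigenvalues of $C_1$, and $\log(1+s)\le s$ to those of $C_2$. This gives

$$\Phi\le(k+1)\log t+(1+\delta^2)\operatorname{tr}W\le D(a)\log t+D(a)^2\operatorname{tr}W.\qquad\square$$

## C Binary Payoff Vectors

**Corollary 10.** *Fix $G$, $H$ and $v\ge1$. Suppose the columns are binary and, viewed as subsets of the rounds, form a family of VC dimension at most $v$. Then Residual Prediction has regret $O(T^{v/(2v+1)}\log(nT))$.*

**Proof.** Haussler [Hau95] showed that, for $0<\epsilon\le1$, such a family can be covered by at most $e(v+1)(2e/\epsilon)^v$ Hamming balls of radius $\epsilon T$. The affine hull of the centers passes within $\sqrt{\epsilon T}$ of every column. Hence $D=O(\epsilon^{-v}+\sqrt{\epsilon T})$. Take $\epsilon=T^{-1/(2v+1)}$ and apply Theorem 1. $\square$

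For threshold columns we have $v=1$, and the exponent $1/3$ is that of online isotonic regression [KKM16]. Such columns also show that Corollary 3 cannot hold with a constant in place of the logarithm.

**Proposition 11.** *Let $G=2$, $H=1$, $T\ge2$ and $n=2^T$. For every online player there is an instance with expected regret at least $5T/8$ and $V(x)=O(T^{1/3}\log T)$. The ratio of the regret to $V(x)+\kappa$ is therefore $\Omega((\log n)^{2/3}/\log\log n)$.*

**Proof.** Use $f(z)=2z-z^2/2$ in every round. Initially all strategies are alive. In each round, eliminate a uniformly random half of those still alive, and let $x_t$ be the indicator vector of the survivors.

Any online player has $\mathbb E[p_tx_t]\le\frac12$. Since $f$ is increasing and concave on $[0,1]$, the player earns at most $f(\frac12)=\frac78$ per round in expectation. The final survivor earns $f(1)=\frac32$ in every round. So the expected regret is at least $5T/8$ on some sequence of this form.

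Every such sequence has only $T+1$ distinct columns, and they are nested. A player who knows the sequence can keep one strategy for each distinct column and apply Corollary 10 with $v=1$. Hence $V(x)=O(T^{1/3}\log T)$. $\square$
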